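# The learning curve of sequential linear regression with online standardized data: a first-passage formula

Claude

*Autonomous unpublished manuscript*

*Keywords:* Stochastic approximation, linear regression, data stream, dynamic batch process, high dimension, first passage, double descent.

## 1 Abstract

Duarte, Monnez and Albuisson recommend fitting a linear regression to a data stream by making, at each arrival, one gradient step of size $1/p$ on all the standardized observations received so far. They prove convergence for a fixed number $p$ of covariates. Here the prediction error of this process is determined when the number of observations is proportional to $p$. The successive empirical correlation matrices are then dependent and do not commute. The learning curve is nevertheless given by an explicit series in the first-passage times of two independent compound Poisson processes with drift. The formula allows a general correlation matrix and requires neither Gaussian data nor a linear model. Two consequences are proved. With $m$ observations per step and correlation matrix $B$, the process eventually behaves like least squares deprived of $\frac m2\operatorname{tr}B^{-1}$ observations. If the step-size is raised to reduce this delay, a double descent peak appears. Its height grows as the cube root of the step-size, and its shape is universal.

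## 2 Introduction

Throughout, a prime indicates transposition, $\|\cdot\|$ is the Euclidean or the spectral norm, and $\vee,\wedge$ stand for maximum and minimum. The letter $K$ denotes constants that may change from line to line.

Let $(R_i,S_i)$, $i\ge1$, be i.i.d. copies of $(R,S)\in\mathbb R^p\times\mathbb R$. Let $R_c,S_c$ be obtained by centering each component and dividing it by its standard deviation. Define

$$B=E[R_cR_c'],\qquad \theta=B^{-1}E[R_cS_c],\qquad \sigma^2=1-\theta'B\theta,$$

the correlation matrix $B$ being assumed invertible.

Observations arrive in groups of $m$. From the first $mn$, compute the means $\bar R_n,\bar S_n$ and the covariances

$$B_n^0=\frac1{mn}\sum_{i\le mn}R_iR_i'-\bar R_n\bar R_n',\qquad F_n^0=\frac1{mn}\sum_{i\le mn}R_iS_i-\bar R_n\bar S_n .$$

Let $\Gamma_n$ be the diagonal matrix of the inverse square roots of the unbiased sample variances of $R$, and $\Gamma_n^1$ its analogue for $S$. Undefined entries are set to $0$. The third process of Duarte, Monnez and Albuisson [1], which they call a dynamic batch method, is

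$$X_1=0,\quad X_{n+1}=X_n-a(B_nX_n-F_n),\qquad B_n=\Gamma_nB_n^0\Gamma_n,\quad F_n=\Gamma_nF_n^0\Gamma_n^1 .\tag{1}$$

It predicts $S$ by $\bar S_n+\Theta_n'(R-\bar R_n)$, where $\Theta_n=\Gamma_nX_{n+1}/\Gamma_n^1$. Denote by $\mathcal E_n$ the excess mean square error of this predictor on a new observation, relative to the best affine predictor and divided by $\operatorname{Var}S$.

It is proved in [1] that $X_n\to\theta$ almost surely, and the choice $a=1/p$ gives the best results in the experiments reported there. With this step-size, however, learning takes place during a number of steps of order $p$. Throughout that period $B_n$ is far from $B$, and the least squares solution that the process is following passes through its singularity at $mn=p$. The question addressed here is: **what is $\mathcal E_n$ during this period?**

Exact learning curves are known in two neighboring situations. For a fixed sample, the gradient flow is a function of one random matrix and spectral methods apply; see Ali, Kolter and Tibshirani [2], Bodin and Macris [3], and Atanasov et al. [4]. When observations or batches are discarded after use, independence applies; see Collins-Woodfin and Paquette [5] and Karpel and Soudry [6]. Process (1) has neither property. Dynamical mean-field theory [7, 8] is more general. The result of [8] permits time-dependent selections of observations, for Gaussian data and a bounded number of steps, and describes the limit by nonlinear self-consistent equations. To our knowledge such equations have not been solved for a growing sample.

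Write $a=cm/p$ and $t=mn/p$, so that the recommendation of [1] is $c=1/m$.

First, a function $\mathcal R_c$ is defined in section 3 by the first-passage formula (4), and it is proved in section 4 that $\mathcal E_n-\mathcal R_c(t)\to0$ in probability as $p\to\infty$.

Secondly, with $\kappa=\operatorname{tr}(B^{-1})/p$, it is proved in section 5 that

$$\mathcal R_c(t)=\frac{\sigma^2}{t-1-\kappa/(2c)}+O(t^{-3})\qquad(t\to\infty).$$

Thirdly, with $\ell=(c/\kappa)^{1/3}$, it is proved in section 6 that, uniformly in $t$,

$$\mathcal R_c(t)=\sigma^2\ell\,\Psi\big(\ell(t-1)\big)+o(\ell)\qquad(c\to\infty),$$

where $\Psi$ is a functional of Brownian motion that does not depend on the law of the data.

These results relate to earlier ideas as follows:

- The deletion of observations in section 4 is the usual cavity method of mean-field theory. The new point is that, for nested samples, the resulting equations are the last-exit equations of a classical risk process, which solves them.
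- In the time-homogeneous case, Marchenko–Pastur type densities are known to occur in the spectral theory of queues (Abate and Whitt [9]). Kuznetsov [10] gives an identity linking free subordinators to classical ones with completely monotone jumps. The formula below concerns time-ordered products of noncommuting matrices and their second moments.
- The cube-root scaling of a queue passing through saturation goes back to Newell [11], and Brownian motion with parabolic drift is studied by Groeneboom [12]. The formula shows that they govern the interpolation threshold of (1).

## 3 A first-passage formula

### 3.1 Definition

Fix $c>0$ and $\Lambda\ge1$. Let $\nu$ be a probability measure on $(0,\Lambda]$ with mean $1$, and $\mu$ a measure on $(0,\Lambda]$ of mass $1-\sigma^2$. In the application,

$$\int f\,d\nu=\frac1p\operatorname{tr}f(B),\qquad\int f\,d\mu=\theta'Bf(B)\theta.\tag{2}$$

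The function $\pi(y)=\int\lambda^2e^{-\lambda y}\nu(d\lambda)$ is a probability density on $(0,\infty)$ with mean $1$. Consider a Poisson process of points $(v,y)\in(0,\infty)^2$ with intensity $(c\,dv/v)\,\pi(y)\,dy$. For $0<s\le t$ define

$$Y(t,s)=c(t-s)-\sum_{(v,y):\,s\le v<t}y,\qquad M(t,s)=\sup_{s\le v\le t}Y(t,v),$$

and let $M(t,0)$ be the supremum over $0<v\le t$. The path $Y(t,\cdot)$ is read from the present $t$ towards the past. Its first passage above $y$ occurs at

$$T(t,y)=\sup\{s\in(0,t]:Y(t,s)>y\},\qquad\sup\emptyset=0.$$

In terms of the *age* $r=c\log(t/s)$,

$$Y(t,te^{-r/c})=ct(1-e^{-r/c})-J_r,\tag{3}$$

where $J$ is a compound Poisson process of rate $1$ and jump density $\pi$.

Let $\tilde Y$ be an independent copy of $Y$. Independently, let $\lambda_j$ be i.i.d. with law $\nu$, and let $\xi_j,\tilde\xi_j$ be i.i.d. standard exponential variables. For starting times $t,\tilde t$, set

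$$y_k=\sum_{j\le k}\frac{\xi_j}{\lambda_j},\qquad \tilde y_k=\sum_{j\le k}\frac{\tilde\xi_j}{\lambda_j},\qquad T_k=T(t,y_k),\qquad\tilde T_k=\tilde T(\tilde t,\tilde y_k).$$

The paths have no upward jumps, so $(T_k,\tilde T_k)$ is a Markov chain by the strong Markov property. Put $w_0=1$ and

$$w_k=\prod_{j=1}^k\frac1{T_j\vee\tilde T_j}\ \text{ if }T_k\tilde T_k>0,\qquad w_k=0\ \text{ otherwise}.$$

Finally define

$$u_\lambda(t,s)=E\,e^{-\lambda M(t,s)},\qquad b(t,\tilde t)=\int u_\lambda(t,0)\,u_\lambda(\tilde t,0)\,\mu(d\lambda),$$

$$C(t,\tilde t)=b(t,\tilde t)+\sum_{k\ge1}E_{t,\tilde t}\Big[w_k\big(\sigma^2+b(T_k,\tilde T_k)\big)\Big],\qquad\mathcal R_c(t)=C(t,t).\tag{4}$$

**Remark 1** *Replacing every $T_j,\tilde T_j$ by $t>1$ and $b$ by $0$ turns (4) into $\sigma^2\sum_{k\ge1}t^{-k}=\sigma^2/(t-1)$, the limiting excess risk of least squares [13]. The formula evaluates each factor of this geometric series at a random earlier sample size.*

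### 3.2 Lemma

Denote

$$h_\lambda(t,s)=E\big[e^{-\lambda M(t,s)};\,Y(t,s)=M(t,s)\big],\qquad g=\int\lambda u_\lambda\,\nu(d\lambda),$$

$$(f_1*f_2)(t,s)=\int_s^tf_1(t,v)f_2(v,s)\frac{c\,dv}v,\qquad\mathcal Kf(t,\tilde t)=E_{t,\tilde t}\big[w_1f(T_1,\tilde T_1)\big].$$

**Lemma 1** *1) We have*

$$u_\lambda(t,s)=1-c\lambda\int_s^th_\lambda(t,v)\,dv,\qquad u_\lambda=h_\lambda+h_\lambda*g.\tag{5}$$

*2) On $(0,t)\times(0,\tilde t)$, the pair $(T_1,\tilde T_1)$ has density*

$$c^2\int\lambda^2h_\lambda(t,s)h_\lambda(\tilde t,\tilde s)\,\nu(d\lambda)\le c^2\Lambda.\tag{6}$$

*3) On bounded functions on $(0,L]^2$, $\|\mathcal K^k\|\le(4c^2\Lambda L)^k/k!^2$. Hence (4) converges, and $C$ is the unique bounded solution there of $C=b+\mathcal K(\sigma^2+C)$.*

*Proof of Lemma 1.* As $s$ decreases, $M(t,s)$ grows at rate $c$ when $Y=M$ and is constant otherwise. This gives the first identity in (5).

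The event $Y(t,s)<M(t,s)$ occurs exactly when there is a point $(v,y)$ with $s\le v<t$ such that the path is at its running maximum just before this jump and $M(v,s)<y$. Such a point is unique, and the maximum does not change after it. The two conditions involve disjoint time intervals. The Mecke formula therefore gives

$$u_\lambda(t,s)-h_\lambda(t,s)=\int_s^th_\lambda(t,v)\left(\int_0^\infty P(M(v,s)<y)\,\pi(y)\,dy\right)\frac{c\,dv}v.$$

The inner integral is $g(v,s)$, because $\int_z^\infty\pi=\int\lambda e^{-\lambda z}\nu(d\lambda)$.

Next, $P(T_1\le s\mid\lambda_1=\lambda)=P(M(t,s)\le\xi_1/\lambda)=u_\lambda(t,s)$. Given $\lambda_1$, the variables $T_1,\tilde T_1$ are independent, so (6) follows from (5).

The kernel of $\mathcal K$ is thus at most $c^2\Lambda(s\tilde s)^{-1/2}$. Integrating over two ordered simplices proves the bound in 3). The Markov property identifies (4) with the Neumann series of the equation. ■

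## 4 Risk of the process in high dimension

In this section $p\to\infty$, and the law of $(R,S)$ may depend on $p$. Two assumptions are made, with $\Lambda$ independent of $p$.

(H1) $E\exp(S_c^2/\Lambda)\le2$, and $E\exp((e'R_c)^2/\Lambda)\le2$ for every unit vector $e$.

(H2) $\operatorname{Var}(R_c'AR_c)\le\Lambda p\|A\|^2$ for every matrix $A$.

H1 implies $\|B\|\le\Lambda$ and $\|B\theta\|\le\sqrt\Lambda$. The conditions on $R_c$ hold if $\|B\|$ is bounded and $B^{-1/2}R_c$ has independent, uniformly sub-Gaussian components. The dependence of $S$ on $R$ is arbitrary, so the binary responses of [1] are included when the class probabilities stay away from $0$.

Neither (1) nor $\mathcal E_n$ changes when components are shifted or multiplied by positive constants. We therefore suppose $R=R_c$ and $S=S_c$.

### 4.1 Lemmas

Fix $0<\varepsilon<L$. A continuous-time process is studied first. On $[\varepsilon,L]$ let

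$$x(\varepsilon)=0,\qquad \dot x(t)=\frac ctG(t),\qquad G=\frac1p\sum_iR_i\rho_i,\qquad\rho_i(t)=1_{i\le tp}\,(S_i-R_i'x(t)).$$

Let $W(t)=p^{-1}\sum_{i\le tp}R_iR_i'$, and let $U(t,s)$ solve $\partial_tU=-(c/t)W(t)U$ with $U(s,s)=I$. Then $\|U\|\le1$. Superscripts $(i)$ and $(ij)$ mean that these observations are deleted from all sums. For a function of one time, $(f*z)(t)=\int_\varepsilon^tf(t,v)z(v)\,c\,dv/v$. The matrices $u_B,h_B$ are defined by functional calculus.

In this section, $V=O(\delta)$ means that $\|V\|/\delta$ is bounded in every $L^k$, $k<\infty$, and $V=o(1)$ means that $\|V\|\to0$ in every such $L^k$. Both are uniform in the indices and in times in $[\varepsilon,L]$. Such bounds may be multiplied, averaged and integrated in time. By interpolation, an $O(1)$ variable that tends to $0$ in $L^2$ is $o(1)$.

Three standard facts are used.

(a) By H1, $R_i=O(\sqrt p)$. If a vector $V=O(\delta)$ is independent of observation $i$, then $R_i'V=O(\delta)$.

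(b) The matrix with rows $R_1',\dots,R_N'$ has norm at most $K(\sqrt N+\sqrt p+z)$ with probability at least $1-2e^{-z^2}$ [14, Theorem 5.39 and Remark 5.40]. Thus $W(L)=O(1)$. Also, for any numbers $\delta_i$,

$$\Big\|\frac1p\sum_{i\le Lp}R_i\delta_i\Big\|^2\le\|W(L)\|\,\frac1p\sum_{i\le Lp}\delta_i^2.$$

(c) If $f^{(i)}$ does not depend on observation $i$, then $\operatorname{Var}f\le\sum_iE(f-f^{(i)})^2$ (Efron–Stein inequality [15]).

Since $z(S_i-z)\le S_i^2/4$, we have $\frac d{dt}\|x\|^2\le\frac c{2tp}\sum_{i\le tp}S_i^2$. Hence $x=O(1)$, also after deletions. By (a),

$$\phi_i(t):=1_{i\le tp}\,(S_i-R_i'x^{(i)}(t))=O(1).$$

Variation of constants gives

$$x-x^{(i)}=\frac1p\,U*(R_i\phi_i)=\frac1p\,U^{(i)}*(R_i\rho_i).\tag{7}$$

Consequently $x-x^{(i)}=O(p^{-1/2})$ and $\rho_i=O(1)$. Likewise $x^{(i)}-x^{(ij)}=O(p^{-1/2})$.

**Lemma 2** *Suppose H1 and H2 hold. Then $EU=u_B+O(p^{-1/2})$, and*

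$$q_i(t,s):=\frac1pR_i'U^{(i)}(t,s)R_i=g(t,s)+o(1).$$

*Proof of Lemma 2.*

Step 1: prove that $q_i$ concentrates.

Duhamel's formula gives

$$U^{(i)}(t,s)-U(t,s)=\frac1p\int_s^t1_{i\le vp}\,U(t,v)R_iR_i'U^{(i)}(v,s)\frac{c\,dv}v.\tag{8}$$

It also holds with $U$ and $U^{(i)}$ exchanged under the integral. Thus $\operatorname{tr}B(U^{(i)}-U)=O(1)$, and by (c) the variance of $p^{-1}\operatorname{tr}BU$ is at most $K/p$. Put $\hat g=p^{-1}\operatorname{tr}(B\,EU)$. Applying H2 conditionally on the other observations yields

$$E(q_i-\hat g)^2\le K/p.\tag{9}$$

Step 2: derive two equations for $EU$ and $H=E[UR_1R_1']$.

Take $p\ge1/\varepsilon$, so that observation $1$ is always present. Let $e,f$ be deterministic unit vectors. The exchanged form of (8) and (a) give $e'UR_1=O(1)$. Hence $\|H\|\le K$, and $e'(U^{(1)}-U)f=O(1/p)$ by (8).

Multiply (8) on the left by $e'$ and on the right by $R_1R_1'f$, take expectations, and use (9) with Hölder's inequality. As the bounds are uniform in $e,f$,

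$$(EU)B=H+H*\hat g+O(p^{-1/2}).$$

Moreover $\partial_sU(t,s)=(c/s)U(t,s)W(s)$, and $U(t,s)$ is a symmetric function of the first $\lfloor sp\rfloor$ observations. Therefore

$$EU(t,s)=I-c\int_s^tH(t,v)\,dv+O(1/p).$$

Step 3: conclusion.

By (5), the triple $(u_B,Bh_B,g)$ satisfies these two equations without error. Let $D=\|EU-u_B\|+\|H-Bh_B\|$. As $\operatorname{tr}B=p$, we have $|\hat g|\le1$ and $|\hat g-g|\le D$. Hence

$$D(t,s)\le Kp^{-1/2}+K\int_s^t\big(D(t,v)+D(v,s)\big)dv.$$

Gronwall's lemma, applied to $r\mapsto\sup_{t-s\le r}D(t,s)$, gives $D\le Kp^{-1/2}$. The assertion on $q_i$ follows from (9). ■

Denote

$$\zeta_i(s)=R_i\phi_i(s)-1_{i\le sp}\,B(\theta-x^{(i)}(s)),\qquad Z=\frac1p\sum_i\zeta_i,$$

$$\hat C(s,\tilde s)=E\big[(x(s)-\theta)'B(x(\tilde s)-\theta)\big].$$

Given the other observations, $\zeta_i$ and $\phi_i$ are centered.

**Lemma 3** *Suppose H1 and H2 hold. Uniformly over deterministic $A$ with $\|A\|\le\Lambda$,*

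$$E[Z(s)'AZ(\tilde s)]=(s\wedge\tilde s)\frac{\operatorname{tr}AB}p\big(\sigma^2+\hat C(s,\tilde s)\big)+O(p^{-1/2}).$$

*Moreover $p^{-1}\sum_i\phi_i=o(1)$.*

*Proof of Lemma 3.* For $i\le(s\wedge\tilde s)p$, H2 gives

$$\frac1pE[\zeta_i(s)'A\zeta_i(\tilde s)]=\frac{\operatorname{tr}AB}p\,E[\phi_i(s)\phi_i(\tilde s)]+O(p^{-1/2}).$$

Since $S-\theta'R$ is uncorrelated with $R$, the last expectation is $\sigma^2+\hat C(s,\tilde s)+O(p^{-1/2})$. The diagonal terms thus give the announced value.

Let $i\ne j$, $i\le sp$ and $j\le\tilde sp$. Put $\Delta_i=(x^{(i)}-x^{(ij)})(s)$ and $\Delta_j=(x^{(j)}-x^{(ij)})(\tilde s)$. Then $\zeta_i(s)$ is the sum of $-(R_iR_i'-B)\Delta_i$ and a term that does not depend on observation $j$. Both terms are centered with respect to observation $i$. The symmetric statement holds for $\zeta_j(\tilde s)$. Three of the four products therefore have zero expectation, and

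$$E[\zeta_i(s)'A\zeta_j(\tilde s)]=E\big[\Delta_i'(R_iR_i'-B)A(R_jR_j'-B)\Delta_j\big].$$

By (7) and (a), the variables $\Delta_i$, $\Delta_j$, $R_i'\Delta_i$ and $R_j'\Delta_j$ are $O(p^{-1/2})$, and $R_i'AR_j=O(\sqrt p)$. The right side is thus $O(p^{-1/2})$.

In the same way, $E[\phi_i\phi_j]=E[(R_i'\Delta_i)(R_j'\Delta_j)]=O(1/p)$, which proves the last assertion. ■

### 4.2 Theorem

**Theorem 4** *Suppose H1 and H2 hold. Then:*

*1) $x(t)=(I-u_B(t,\varepsilon))\theta+(h_B*Z)(t)+o(1)$;*

*2) $p^{-1}\sum_{i\le tp}R_i'x(t)=o(1)$;*

*3) $(x(t)-\theta)'B(x(t)-\theta)=\hat C(t,t)+o(1)$;*

*4) $|\hat C-C|\le K_0\sqrt\varepsilon+o(1)$ on $[\varepsilon,L]^2$, where $K_0$ depends only on $c,\Lambda,L$.*

*Proof of Theorem 4.*

Step 1: relate the two residuals.

For $i\le tp$, (7) gives $\phi_i(t)=\rho_i(t)+(q_i*\rho_i)(t)$. For $i>tp$ all three terms vanish, because the samples are nested. By Lemma 2,

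$$\phi_i=\rho_i+g*\rho_i+o(1).\tag{10}$$

Sum over $i$ and divide by $p$. Lemma 3 and Gronwall's lemma give $p^{-1}\sum_i\rho_i=o(1)$. As $p^{-1}\sum_{i\le tp}S_i=o(1)$, assertion 2) follows.

Step 2: prove 1).

Multiply (10) by $R_i/p$, sum, and apply (b) to the error terms:

$$Z(s)+sB(\theta-x(s))=G(s)+(g*G)(s)+o(1).$$

Apply $h_B*$ to both sides. By (5), the left side becomes

$$(h_B*Z)(t)+(I-u_B(t,\varepsilon))\theta-c\int_\varepsilon^tBh_B(t,s)x(s)\,ds.$$

By (5) and an integration by parts, the right side becomes, up to $o(1)$,

$$(u_B*G)(t)=\int_\varepsilon^tu_B(t,s)\dot x(s)\,ds=x(t)-c\int_\varepsilon^tBh_B(t,s)x(s)\,ds.$$

The two integrals of $x$ cancel, which proves 1).

Step 3: prove 3).

Deleting observation $i$ changes the quadratic form by $2(x^{(i)}-\theta)'B(x-x^{(i)})+O(1/p)$. By (a) and the last expression in (7), this is $O(1/p)$. By (c), the variance is at most $K/p$.

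Step 4: prove 4).

Use 1), the equality $EZ=0$, and Lemma 3 with $A=h_B(t,s)Bh_B(\tilde t,\tilde s)$. Since $(s\wedge\tilde s)/(s\tilde s)=1/(s\vee\tilde s)$, comparison with (6) gives

$$\hat C(t,\tilde t)=\int u_\lambda(t,\varepsilon)u_\lambda(\tilde t,\varepsilon)\,\mu(d\lambda)+\mathcal K\big[1_{[\varepsilon,L]^2}(\sigma^2+\hat C)\big](t,\tilde t)+o(1).$$

The function $C$ satisfies the same equation with error at most $K_0\sqrt\varepsilon$. Indeed $|u_\lambda(t,\varepsilon)-u_\lambda(t,0)|\le c\lambda\varepsilon$, the function $C$ is bounded, and the omitted part of the kernel has mass at most $8c^2\Lambda\sqrt{\varepsilon L}$. Subtract the two equations and iterate, using part 3) of Lemma 1. ■

### 4.3 Application to linear regression with online standardized data

The main result can now be stated.

**Theorem 5** *Fix $c>0$, $m\ge1$ and $L>1$. Suppose H1 and H2 hold, let $a=cm/p$, and define $\mathcal R_c$ by (2) and (4). Then, as $p\to\infty$,*

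$$\mathcal E_n-\mathcal R_c(t_n)\longrightarrow0\quad\text{in probability},$$

*uniformly over $n$ such that $t_n=mn/p\in[1/L,L]$. In the same sense, for deterministic unit vectors $e$,*

$$e'X_{n+1}-e'\big(I-E\exp(-M(t_n,0)B)\big)\theta\longrightarrow0.$$

Uniformity means that the probability of a given deviation tends to $0$ uniformly in $n$. The second statement identifies $M(t,0)$ as a random effective training time for the population gradient flow.

*Proof of Theorem 5.* Fix $\varepsilon<1/L$ and consider $x$ on $[\varepsilon,L+1]$. Write $o_P(1)$ for convergence to $0$ in probability. By H1 and Bernstein's inequality, the sample variance $V_N$ of $N$ observations of any one component satisfies

$$P(|V_N-1|>\delta)\le Ke^{-N\delta^2/K},\qquad0<\delta\le1.\tag{11}$$

Step 1: control the first iterations.

Standardization allows us to write $B_n=D_n'D_n$ and $F_n=D_n'f_n$, where $f_n$ and the $p$ columns of $D_n$ have norm at most $1$. Thus $a\|B_n\|\le cm$ and $a\|F_n\|\le cm/\sqrt p$. For $n_1=\lceil\sqrt{\log p}\,\rceil$,

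$$\|X_{n_1}\|\le(1+cm)^{n_1}/\sqrt p\longrightarrow0.$$

Let $p_0$ be the number of components of $R$ whose sample variance is below $1/2$ at some step $n\ge n_1$. By (11), $Ep_0/p\to0$. Separating these columns in $D_nD_n'$ gives

$$\|B_n\|\le p_0+2p\|W(L)\|/n_1,\qquad n_1\le n\le Lp/m.$$

With probability tending to $1$, therefore, $a\|B_n\|\le1$ for all these $n$. On that event $\|I-aB_n\|\le1$ and, with $r_n=f_n-D_nX_n$,

$$\|X_{n+1}\|^2-\|X_n\|^2=2a(f_n-r_n)'r_n+a^2\|D_n'r_n\|^2\le a(2f_n'r_n-\|r_n\|^2)\le a.$$

For $n_0=\lceil\varepsilon p/m\rceil$ we have $x(t_{n_0})=o(1)$, so that $\|X_{n_0}-x(t_{n_0})\|\le\sqrt{c\varepsilon}+o_P(1)$.

Step 2: compare the two processes for $n_0\le n\le Lp/m$.

By (b), $\dot x=O(1)$. For $t\in[t_n,t_{n+1}]$,

$$G(t)-G(t_n)=-W(t_n)(x(t)-x(t_n))+\frac1p\sum_{mn<i\le tp}R_i\rho_i(t)=O(p^{-1/2}).$$

Hence $x(t_{n+1})-x(t_n)=a\,(G(t_n)/t_n+o(1))$. Since $\bar R_n=O(1)$, part 2) of Theorem 4 gives

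$$F_n^0-B_n^0x(t_n)=G(t_n)/t_n-\bar R_n\big(\bar S_n-\bar R_n'x(t_n)\big)=G(t_n)/t_n+o(1).$$

By (11) and a union bound, $\max_n(\|\Gamma_n-I\|+|\Gamma_n^1-1|)=o_P(1)$. Also $\|B_n^0\|\le\|W(L)\|/\varepsilon$, and $\|F_n^0\|^2$ is at most $\|B_n^0\|$ times the sample variance of $S$. Thus $\max_n(\|B_n-B_n^0\|+\|F_n-F_n^0\|)=o_P(1)$. Altogether,

$$\sum_n\big\|x(t_{n+1})-x(t_n)+a(B_nx(t_n)-F_n)\big\|=o_P(1).$$

As $\|I-aB_n\|\le1$, it follows that $\|X_{n+1}-x(t_n)\|\le\sqrt{c\varepsilon}+o_P(1)$. The same bound holds for $\Theta_n-x(t_n)$.

Step 3: conclusion.

We have $\mathcal E_n=\|B^{1/2}(\Theta_n-\theta)\|^2+(\bar S_n-\Theta_n'\bar R_n)^2$. Therefore

$$\Big|\sqrt{\mathcal E_n}-\|B^{1/2}(x(t_n)-\theta)\|\Big|\le\big(\sqrt\Lambda+\|\bar R_n\|\big)\sqrt{c\varepsilon}+o_P(1),$$

where $E\|\bar R_n\|^2=1/t_n\le L$. Apply parts 3) and 4) of Theorem 4, let $p\to\infty$, and then let $\varepsilon\to0$.

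For the second statement, Lemma 3 with $A=h_B(t,s)ee'h_B(t,\tilde s)$ shows that $e'(h_B*Z)\to0$ in $L^2$. Moreover $\|(u_B(t,\varepsilon)-u_B(t,0))\theta\|\le c\varepsilon\|B\theta\|$. Part 1) of Theorem 4 completes the proof. ■

## 5 Delay of the process with respect to least squares

The rest of the article studies $\mathcal R_c$, so the limit $p\to\infty$ is always taken first. One more assumption is made.

(H3) The measures $\nu$ and $\mu$ are supported in $[1/\Lambda,\Lambda]$.

Then $\kappa=\int\lambda^{-1}d\nu\in[1,\Lambda]$. The density $\pi$ has second moment $2\kappa$ and an exponential tail.

### 5.1 Theorem

**Theorem 6** *Suppose H3 holds. As $t\to\infty$, with a constant depending only on $c$ and $\Lambda$,*

$$\mathcal R_c(t)=\frac{\sigma^2}{t-1-\kappa/(2c)}+O(t^{-3}).$$

*Proof of Theorem 6.*

Step 1: obtain bounds independent of the starting times.

In $C=b+\mathcal K(\sigma^2+C)$, the event $T_1\vee\tilde T_1\le2$ contributes at most $K$ by Lemma 1. Outside this event $w_1\le1/2$. The supremum $C^*$ of $C$ on $(0,L]^2$ thus satisfies $C^*\le K+C^*/2$ for every $L$, so $C$ is bounded. By (6), $Ew_1^{3/2}\le K$. By the Markov property, $Ew_k^{3/2}\le K$ for $k\le3$.

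Step 2: reduce to two terms.

Take $\tilde t=t$. Iterating the equation gives

$$\mathcal R_c(t)=b(t,t)+\sum_{k=1}^2E\big[w_k(\sigma^2+b(T_k,\tilde T_k))\big]+E\big[w_3(\sigma^2+C(T_3,\tilde T_3))\big].$$

Let $\Omega=\{y_3+J_c<ct/2,\ \tilde y_3+\tilde J_c<ct/2\}$. Its complement has probability at most $Ke^{-t/K}$, and is negligible by step 1 and Hölder's inequality. On $\Omega$, (3) gives $Y(t,t/e)>y_3$. Hence, for $k\le3$,

$$y_k\le c(t-T_k)\le y_k+J_c<ct/2,\tag{12}$$

and likewise for $\tilde T_k$. Also $M(s,0)\ge(cs/2-J_c)\vee0$, so $b(s,\tilde s)\le Ke^{-s/K}$. Thus

$$\mathcal R_c(t)=\sigma^2E[w_1+w_2;\Omega]+O(t^{-3}).$$

Step 3: expand.

By (12), the variables $(t-T_k)1_\Omega$ have bounded moments. Therefore

$$E[w_1+w_2;\Omega]=\frac1t+\frac{1+E[(t-T_1)\wedge(t-\tilde T_1);\Omega]}{t^2}+O(t^{-3}).$$

Let $r$ be the minimum of $c$ and the age at passage above $y_1$. On $\Omega$, we have $c(t-T_1)=y_1+J_r$ and $r\le2c(t-T_1)/t$. By optional stopping, $EJ_r=Er=O(1/t)$. The last expectation in the display is thus

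$$E[y_1\wedge\tilde y_1]/c+O(1/t)=\kappa/(2c)+O(1/t).$$

Hence $\mathcal R_c(t)=\sigma^2\big(t^{-1}+(1+\kappa/(2c))t^{-2}\big)+O(t^{-3})$, which is the assertion. ■

### 5.2 Application to the choice of step-size

To this order, the process has the risk of least squares with $p\kappa/(2c)$ fewer observations. For $a=1/p$ this number is $\frac m2\operatorname{tr}B^{-1}$, that is, $m/2$ times the sum of the variance inflation factors of the covariates.

The processes S31 ($m=1$) and S32 ($m=10$) of [1] thus have delays in the ratio $1:10$. By Theorem 5, taking $a=10/p$ in S32 gives it the same limiting learning curve as S31.

## 6 Risk of the process with a large step-size

In this section $c\to\infty$ and $\ell=(c/\kappa)^{1/3}$. Constants $K$ depend only on $\Lambda$, and constants $K_A$ depend also on $A$. Define

$$d(\beta)=\int\frac\lambda{\lambda+\beta}\,\nu(d\lambda),\qquad\text{so that}\qquad(1-\kappa\beta)\vee\frac1{1+\Lambda\beta}\le d(\beta)\le\frac1{1+\beta}.$$

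For $\beta>0$, we have $Ee^{-\beta y_k}=d(\beta)^k$ and $Ee^{-\beta J_r}=e^{-r\beta d(\beta)}$. Hence

$$\exp\Big(\beta Y(t,te^{-r/c})-\beta\int_0^r\big(te^{-v/c}-d(\beta)\big)dv\Big)\tag{13}$$

is a positive martingale in $r$ with mean $1$.

### 6.1 Lemma

Denote $\eta=1/(4\Lambda^2)$, $\gamma=1+\eta$, $t_*=1-1/\ell$ and $\Sigma(t,\tilde t)=\sum_{k\ge0}E_{t,\tilde t}\,w_k$. As $\sigma^2+b\le1$, we have $C\le\Sigma$.

**Lemma 7** *Suppose H3 holds. For $A\ge2$ and $c\ge c_0(A,\Lambda)$:*

*1) if $t\vee\tilde t\le t_*$, then $Ew_k^\gamma\le(t\vee\tilde t)^{\eta k}$;*

*2) if $t\vee\tilde t\le1+A/\ell$, then $Ew_k^\gamma\le K_Ae^{-\eta k/\ell}$;*

*3) if $|t-1|\ge A/\ell$, then $\Sigma(t,t)\le K\ell/A$.*

*Proof of Lemma 7.*

Step 1: prove 1).

Choose $\beta$ with $d(\beta)=t^{1-\eta}$. Then $1+\Lambda\beta\ge t^{\eta-1}$, and for $c$ large

$$\beta(d(\beta)-t)\ge\frac{(1-t^{1-\eta})(1-t^\eta)}\Lambda\ge\frac{\eta(1-\eta)}{\Lambda\ell^2}\ge\frac1c.$$

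Stopping (13) at the passage above $y$ gives $E[t/T(t,y);\,T(t,y)>0]\le e^{-\beta y}$. As $\gamma\le2$,

$$E\big[T_1^{-\gamma/2};\,T_1>0\mid\lambda_1=\lambda\big]\le t^{-\gamma/2}\frac\lambda{\lambda+\beta}.$$

By Bernoulli's inequality, $\lambda/(\lambda+\beta)\le(1+\beta/\Lambda)^{-1}\le(1+\Lambda\beta)^{-4\eta}$. The square of the right side therefore has $\nu$-integral at most

$$t^{-\gamma}d(\beta)(1+\Lambda\beta)^{-4\eta}\le t^{-\gamma+(1-\eta)(1+4\eta)}\le t^\eta.$$

Now use $T_1\vee\tilde T_1\ge(T_1\tilde T_1)^{1/2}$, conditional independence and the Cauchy–Schwarz inequality. This gives $Ew_1^\gamma\le(t\tilde t)^{\eta/2}$. The chain is nonincreasing, so 1) follows by iteration.

Step 2: control the weight when a threshold is crossed.

For $s\le1/4$ and $t\ge1/2$,

$$h_\lambda(t,s)\le P\big(Y(1/2,s)\ge0\big)\le P(J_{c\log2}\le c/2)\le e^{-c/K},$$

by a Chernoff bound with $\beta=1/(10\Lambda)$. If $t\vee\tilde t\ge1/2$ and $1\le\alpha\le\gamma$, then (6) and $\gamma\le5/4$ give

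$$E[w_1^\alpha;\,T_1\vee\tilde T_1\le1/4]\le Kc^2e^{-c/K}\le1/c.$$

For $\varrho\in[1/2,2]$ let $N_\varrho=\min\{j\ge0:T_j\vee\tilde T_j\le\varrho\}$. It is finite, since the paths are bounded above and the levels tend to infinity. On $\{N_\varrho\ge j\}$ we have $w_{j-1}\le\varrho^{-(j-1)}$. Distinguishing whether $T_j\vee\tilde T_j$ exceeds $1/4$ yields, for $j\ge1$,

$$E[w_j^\alpha;N_\varrho=j]\le\varrho^{-\alpha(j-1)}\big(16P(N_\varrho=j)+c^{-1}P(N_\varrho\ge j)\big).\tag{14}$$

Step 3: prove 2).

Let $N=N_{t_*}$. If $N>k$, one of the two paths passes its $k$-th level before the age $c\log((1+A/\ell)/t_*)\le K_A\ell^2$. For $\beta=10/\ell$ we have $\beta(t\vee\tilde t-d(\beta))\le K_A/\ell^2$. Stopping (13) gives

$$P(N>k)\le K_A\,d(\beta)^k\le K_Ae^{-5k/\ell}.$$

Apply the Markov property at $N$, then 1) and (14). As $\gamma+\eta\le2$,

$$t_*^{-\eta k}Ew_k^\gamma\le t_*^{-2k}P(N>k)+\sum_{j=0}^kt_*^{-\eta j}E[w_j^\gamma;N=j]\le E\big[(17+N/c)\,t_*^{-2N}\big].$$

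This is at most $K_A$, since $t_*^{-2}\le e^{4/\ell}$ and $c\ge\ell$.

Step 4: prove 3).

For $t\le1-A/\ell$, part 1) gives $\Sigma(t,t)\le\sum_kt^{\eta k/\gamma}\le K/(1-t)$.

For $1<\varrho\le2$, the Markov property at $N_\varrho$ and (14) give

$$\Sigma(t,\tilde t)\le\frac\varrho{\varrho-1}+\Big(32\,E\varrho^{-N_\varrho}+\frac\varrho{c(\varrho-1)}\Big)\sup_{(0,\varrho]^2}\Sigma.\tag{15}$$

Taking $\varrho=1+1/\ell$ and using 2) with $A=2$ shows that $\Sigma\le K\ell$ everywhere.

Now let $t=\tilde t\ge1+A/\ell$, with $\ell\ge A$. Take $\varrho=1+A/(2\ell)$, $k=\lceil\ell\rceil$ and $r_0=cA/(4\ell)$, so that $r_0\le c\log(t/\varrho)$. Up to age $r_0$, the process (3) has mean drift at least $\varrho-1$. If $N_\varrho\le k$, it has not passed $y_k$ before age $r_0$. Optional stopping therefore gives

$$(\varrho-1)\,r_0\,P(N_\varrho\le k)\le Ey_k=k\kappa,$$

whence $P(N_\varrho\le k)\le16/A^2$. Also $\varrho^{-k}\le2/A$. Thus $E\varrho^{-N_\varrho}\le K/A$, and (15) proves 3). ■

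### 6.2 Theorem

For $z\in\mathbb R$ and a standard Brownian motion $\mathcal B$, define

$$\mathcal Y(r)=\sqrt2\,\mathcal B_r+zr-\frac{r^2}2,\qquad\tau(y)=\inf\{r\ge0:\mathcal Y(r)>y\}.$$

With $\tilde\tau$ an independent copy of $\tau$, set

$$\Psi(z)=\int_0^\infty E\left[\exp\Big(\int_0^y\big(\tau(v)\wedge\tilde\tau(v)-z\big)dv\Big);\ \tau(y)\vee\tilde\tau(y)<\infty\right]dy.$$

**Theorem 8** *The function $\Psi$ is finite, positive and continuous, and is $O(1/|z|)$ at $\pm\infty$. As $c\to\infty$, uniformly over $\nu,\mu$ satisfying H3,*

$$\sup_{t>0}\Big|\frac{\mathcal R_c(t)}\ell-\sigma^2\,\Psi\big(\ell(t-1)\big)\Big|\longrightarrow0.$$

*In particular, $\sup_t\mathcal R_c(t)=(\sigma^2\max\Psi+o(1))\,(c/\kappa)^{1/3}$.*

*Proof of Theorem 8.* Consider any sequence $c\to\infty$, along which $\nu,\mu$ may vary. Let $t=\tilde t=1+z_c/\ell$ with $z_c\to z$.

Step 1: rescale the paths.

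By (3) and $c=\kappa\ell^3$,

$$\hat Y(r):=\frac{Y(t,te^{-r/\ell})}{\kappa\ell}=f_c(r)-\frac{J_{\kappa\ell^2r}-\kappa\ell^2r}{\kappa\ell},\qquad f_c(r)=\ell^2t(1-e^{-r/\ell})-\ell r.$$

The function $f_c$ is concave and tends locally uniformly to $zr-r^2/2$. The centered term has variance $2r$, and the third moment of $\pi$ is bounded. By the functional central limit theorem, $\hat Y$ converges in law to $\mathcal Y$ on compact intervals. By the law of large numbers, $y_{\lfloor v\ell\rfloor}/(\kappa\ell)\to v$ locally uniformly in probability.

For $\beta=1/(\kappa\ell)$, the martingale (13) at age $\kappa\ell^2r$ is at least $\exp(\hat Y(r)-f_c(r)-r)$. The maximal inequality and concavity give, for $A>2|z+1|$,

$$\limsup_{c\to\infty}P\Big(\sup_{r\ge A}\hat Y(r)\ge0\Big)\le e^{(z+1)A-A^2/2}.\tag{16}$$

Step 2: prove that $\Sigma(t,t)/\ell\to\Psi(z)$.

By Skorokhod's representation, suppose the convergences of paths and levels to be almost sure. A fixed $y>0$ is almost surely not the value of a local maximum of $\mathcal Y$. Hence $\ell\log(t/T_{\lfloor y\ell\rfloor})\to\tau(y)$ in $[0,\infty]$. By (16), the probability that $T_{\lfloor y\ell\rfloor}>0$ while $\tau(y)=\infty$ tends to $0$. The same holds for the second path.

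On $\{\tau(y)\vee\tilde\tau(y)<\infty\}$, monotonicity and bounded convergence give

$$\log w_{\lfloor y\ell\rfloor}=\sum_{j\le y\ell}\Big(\log\frac t{T_j\vee\tilde T_j}-\log t\Big)\longrightarrow\int_0^y\big(\tau(v)\wedge\tilde\tau(v)-z\big)dv.$$

Part 2) of Lemma 7 provides uniform integrability for each $y$, and a bound on $Ew_{\lfloor y\ell\rfloor}$ that decays exponentially in $y$. Therefore

$$\frac{\Sigma(t,t)}\ell=\int_0^\infty Ew_{\lfloor y\ell\rfloor}\,dy\longrightarrow\Psi(z)<\infty.$$

Step 3: prove that the terms containing $b$ are negligible.

We have $b(s,\tilde s)\le u_{1/\Lambda}(s,0)$, which is nonincreasing in $s$ by (3). At $s=1-A/\ell$ this bound tends to $0$, by step 1 with $z=-A$ and because $\sup\mathcal Y>0$ almost surely. By (16),

$$\lim_{A\to\infty}\limsup_{c\to\infty}P\big(0<T_{\lfloor y\ell\rfloor}<1-A/\ell\big)=0.$$

Thus $w_kb(T_k,\tilde T_k)\to0$ in probability for $k=\lfloor y\ell\rfloor$. The bounds of step 2 give $\ell^{-1}\sum_kE[w_kb(T_k,\tilde T_k)]\to0$. Hence $\mathcal R_c(t)/\ell-\sigma^2\Psi(z)\to0$.

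Step 4: conclusion.

These limits hold for every sequence $z_c\to z$. Therefore $\Psi$ is continuous and the convergence is locally uniform in $z$. Positivity is clear from the definition. Part 3) of Lemma 7 gives $\Psi(z)\le K/|z|$ for $|z|\ge2$, and $\mathcal R_c(t)/\ell\le K/A$ for $\ell|t-1|\ge A$. Letting $A\to\infty$ proves uniformity over all $t>0$. ■

**Remark 2** *Take $B=I$ and $t=1$, and run the same number of steps, with the same step-size, on the final sample held fixed. By [2], the variance term is $\sigma^2\int(1-e^{-c\lambda})^2\lambda^{-1}\,\mathrm{MP}(d\lambda)$, where the Marchenko–Pastur density behaves like $\lambda^{-1/2}$ at $0$. This is of order $c^{1/2}$. Receiving the data sequentially thus lowers the exponent from $1/2$ to $1/3$.*

## 7 Conclusion

The learning curve of the dynamic batch process with online standardized data has been obtained on the time scale set by its step-size. The step-size and the number of observations per step enter only through $c=ap/m$.

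The formula gives the cost of a small step-size and of a large one. The eventual delay with respect to least squares is $\delta=\kappa/(2c)$ observations per covariate. As $\delta\to0$ with $\sigma>0$ fixed, the worst excess risk along the stream is equivalent to $\sigma^2\max\Psi\,(2\delta)^{-1/3}$. This relation between delay and peak is the same for every correlation matrix satisfying H3.

Two cases are not covered: correlation matrices with unbounded eigenvalues, and step-sizes for which $c$ grows with $p$ at a prescribed rate.
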